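# The Price of Hidden Noise: Optimal Rates for Clearing a Market with Privacy-Aware End Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a market for $d$ goods in which $N$ End Users (EUs), with private costs and bounded trades, send public readings to a Data Aggregator (DA). Each EU chooses the law of its own readings. It bears a known cost per unit of Kullback–Leibler divergence between that law and the DA's forecast, while trades are settled confidentially. We ask for the smallest worst-case loss, efficiency gap plus privacy costs, that a contract can guarantee. Over all finite interactive contracts and all their ex post equilibria, we determine this loss up to universal constants, in an explicit range of parameters. For unrestricted cost functions and fixed parameters, it has order $N^{2/3}$ under a quadratic imbalance penalty and $N^{3/4}$ under a linear one. If the DA could enforce the noise, the orders would be $N^{1/2}$ and $N^{2/3}$. A fixed positive curvature of the costs, small relative to the penalty, closes this gap in the exponent. The optimal order is attained in dominant strategies by a contract under which an EU's reading determines its price discount. This contract can be made performatively stable under any prior. For the linear penalty, the $N^{3/4}$ barrier also holds for Bayes–Nash equilibria under a known prior, provided bills and privacy losses have bounded second moments.

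**Index Terms**—Statistical Privacy, Mechanism Design, Market Equilibrium, Performative Stability, Minimax Rates.

## I. INTRODUCTION

A market needs information about its participants in order to clear, and participants who value privacy want to release little of it. The usual remedy is to add noise to what they report. When an End User (EU) adds this noise itself, nobody can check from which distribution it was drawn. The EU may inflate the variance, add a bias, or ignore its data altogether. The privacy mechanism is then an equilibrium outcome, which the designer can influence only through a contract.

### A. Problem Statement

Le Cadre, Datar, Guckert and Altman [1] study this *hidden ability* in a peer-to-peer electricity market. Their EUs select the bias and variance of Gaussian readings, incur a Kullback–Leibler (KL) privacy cost, and are paid by a Data Aggregator (DA). The contract is tuned numerically within a quadratic family. In the simulations, the efficient equilibrium releases much information, while the equilibria that release little are inefficient.

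This leaves a basic question open. *How much of the conflict between efficiency and privacy would remain under the best possible contract, and how much of what remains is caused by the noise being hidden?*

We answer both parts for a model with arbitrary bounded-trade cost functions, reading laws, bills and numbers of rounds. We change the privacy cost of [1] in one respect: divergence is measured from a public forecast of the reading. Sec. III-A explains why.

### B. Main Contributions

Throughout, the price $c$ of privacy is public, trades lie in the unit ball, and only readings count as disclosures.

i) We find the minimax loss over all contracts and ex post equilibria, and also the minimax loss when noise can be enforced (Thm. 1). In the parameter range of Asm. 1, both are tight up to universal constants, jointly in $N$, $d$, $c$, the imbalance penalty and the curvature $a$ of the costs. With no curvature, hidden noise changes the exponent of $N$. With a fixed curvature and large $N$, it costs a power of $1+cd/a$ (Cor. 1).

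ii) We prove an inequality that every ex post equilibrium of every contract satisfies (Prop. 1). It shows that readings can distinguish two types of an EU only to the extent that they affect that EU's own trade. Payments cancel from the inequality, so a larger budget does not help.

iii) We give an order-optimal contract with one reading per EU (Alg. 1). It needs neither a prior nor convex costs. An EU's dominant strategy makes its reading an exactly unbiased estimate of its expected trade. For any prior, an added fee makes the forecasts correct, and the privacy cost then equals a mutual information (Prop. 2).

iv) For a linear imbalance penalty, we show that a known prior and peer prediction cannot improve the exponent, as long as stakes are bounded in mean square (Thm. 2).

### C. Reviewed Literature

Strategic noise in peer-to-peer markets is analyzed in [1], [2] for prescribed market rules, without bounds that hold across contracts. The closest converse result we know is due to Wang, Ying and Zhang [3]. Their agents randomize a binary signal under a known prior, and the minimal payment for a given accuracy is found. Nothing is allocated, so there is no efficiency gap. Ghosh et al. [4] use peer prediction to buy unverifiable data for a trusted curator. In [5], [6], agents choose a noise level within a prescribed mechanism.

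With a trusted curator, Hsu et al. [7] solve separable convex allocation problems with a loss nearly independent of $N$ and approximate truthfulness. Diana et al. [8] give upper and lower bounds for private call auctions. Privacy enters the agents' utilities in [9], [10], but the mechanism does the randomizing. Eilat, Eliaz and Mu [11] impose a KL measure of privacy as a constraint on the designer. Local privacy theory [12] removes the curator but assumes that agents run the prescribed randomizer. To our knowledge, optimal rates were not known for markets in which the agents choose the randomizer.

Several of our tools are borrowed. Gibbs best responses are familiar from rational inattention [13] and the exponential mechanism [14]. Our price update follows the random-order primal-dual approach of [15]. The unbiasedness identity resembles one-point gradient estimation, which gives the exponents $3/4$ and $2/3$ as upper bounds in bandit optimization [16], [17]. Those exponents can be improved for bandits [18], whereas here they are optimal. Our converse combines the exchange argument of mechanism design [19], Csiszár's Pythagorean inequality [20], and integration by parts as in the van Trees inequality [21] and fingerprinting [22].

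Secs. II and III define the market and the game. Sec. IV states the main results. Sec. V constructs the contract, and Sec. VI proves the bounds. We conclude in Sec. VII.

*Notations.* $\|\cdot\|$ is the Euclidean norm, $\mathbf 1_i$ is the $i$th basis vector, and $\bar x=\frac1N\sum_nx_n$. The closed convex envelope of $j$ is $j^{**}$. Logarithms are natural, and all maps are assumed measurable. For $r>0$ we set $r^2/0=+\infty$.

## II. A MARKET MODEL WITH PRIVATE COSTS

### A. Description of the Agents

*1) The End Users:* EU $n$ chooses a vector $x_n\in\mathbb R^d$ of net imports, for instance one per time slot. Its private *type* is a lower semicontinuous cost function $j_n:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, whose domain is a nonempty subset of the closed unit ball. Let $\mathcal J_0$ be the set of all such functions, convex or not. For $a>0$, let $\mathcal J_a$ contain those for which $j-\frac a2\|\cdot\|^2$ is convex.

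*2) The Market Operator:* The operator covers the imbalance. For $\eta>0$ and $q\in[1,2]$, the social cost is

$$
SC(x)=\sum_nj_n(x_n)+N\eta\|\bar x\|^q. \tag{1}
$$

Under Asms. 1 and 2 of [1], minimizing an EU's cost over demand and generation at a given net import produces, after rescaling, a type with $d=1$. A penalty $\xi(\sum_nx_n)^2$ corresponds to $q=2$ and $\eta=N\xi$. The case $q=1$ is a fixed price per unit of imbalance.

*3) The Data Aggregator:* The DA knows the parameters of the market but not the types. It commits to a contract.

### B. Contracts

**Definition 1 (Contract):** A contract has an arbitrary finite number of stages. At each stage the DA, using the public history and public randomization, calls some EUs. For each of them it announces a *forecast*, which is a probability law on a standard Borel space. These EUs send readings, which are added to the history. After the final transcript $Z$ is known, each EU chooses its trade. EU $n$ then pays a bill $b_n(x_1,\dots,x_N,Z)$.

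Bills may be nonlinear, unbounded and of either sign. In particular, they may depend on metered trades and on the realized imbalance.

## III. A DECISION-DEPENDENT GAME WITH HIDDEN NOISE

### A. The Cost of Privacy

A strategy of EU $n$ specifies, for each type and history, the density of its reading with respect to the forecast. It also specifies a trade, as a function of its type, of $Z$ and of an independent private coin.

Let $\ell_n(j_n,z)$ be the product of these densities along a transcript $z$. If $\nu$ is the law of $Z$ when all readings are drawn independently from their forecasts, then the actual law of $Z$ is

$$
\prod_n\ell_n(j_n,z)\,\nu(dz). \tag{2}
$$

The information released by EU $n$ and its extended cost are

$$
I_n=\mathbb E\log\ell_n(j_n,Z),\qquad J_n=\mathbb E\big[j_n(x_n)+b_n\big]+cI_n,
$$

where $c>0$. Thus $I_n$ is the expected sum, over all stages, of the KL divergences of the EU's readings from their forecasts.

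A reading $\mathcal N(\hat\theta,V)$ with forecast $\mathcal N(\theta^0,V)$ gives $I_n=(\hat\theta-\theta^0)^2/(2V)$. This is the expression used in [1], with a public value $\theta^0$ in place of the true nominal demand. With the true value as reference, an unbiased reading would be free however precise it was. With a public reference, $\sum_n\mathbb EI_n$ bounds the mutual information between the types and $Z$, under every prior.

### B. Solution Concepts

**Definition 2 (Equilibria):** A strategy profile is an *ex post equilibrium* on $\mathcal J_a$ if, at every type profile in $\mathcal J_a^N$, no EU can lower $J_n$ by deviating. Given a prior, it is a *Bayes–Nash equilibrium* if no type of any EU can lower the posterior expectation of $J_n$. In both cases, costs, bills and $\log\ell_n$ are required to be integrable in equilibrium.

Forecasts influence the readings that they predict. The following notion of consistency is in the spirit of performative prediction [23].

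**Definition 3 (Performative Stability):** An equilibrium is *performatively stable* under a prior if the conditional law of every reading, given the public history, equals its forecast.

In that case the chain rule shows that $\sum_n\mathbb EI_n$ equals the mutual information between the types and $Z$.

### C. Equilibrium Analysis

Fix an EU $n$, the strategies of the others, and a law for their types. In the ex post case this law is a point mass. Let $P$ be the joint law of the others' types, all private coins and $Z$, when EU $n$ draws its readings from the forecasts. A reading rule with likelihood $\ell$ changes $P$ into $\ell P$.

A *plan* $(\ell,x)$ consists of a reading rule and a trading rule. Given two plans $(\ell,x)$ and $(\ell',x')$, put

$$
\ell^\vee=\max\{\ell,\ell'\},\qquad
x^\vee=\begin{cases}x'&\text{if }\ell'>\ell,\\ x&\text{otherwise,}\end{cases}\qquad
\Lambda=\int(\ell'-\ell)\log\frac{\ell'}{\ell}\,dP .
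$$

The quantity $\Lambda$ is the symmetrized KL divergence between the two transcript laws. Since $|\log(\ell'/\ell)|\ge|\ell'-\ell|/\ell^\vee$, the Cauchy–Schwarz inequality gives, for any $Y$,

$$
\int|\ell'-\ell|\,|Y|\,dP\le\Lambda^{1/2}\Big(\int\ell^\vee Y^2\,dP\Big)^{1/2}. \tag{3}
$$

**Lemma 1:** Let $(\ell,x)$ be optimal for type $j$, and let both plans have integrable costs, bills and log-likelihoods. Put $C=j(x^\vee)+b_n(x^\vee,x_{-n},Z)$. Then

$$
c\int\Big[\ell'\log\frac{\ell'}{\ell}-\ell'+\ell\Big]dP\le\int\Big[(\ell'-\ell)C+c(\ell'\log\ell'-\ell\log\ell)\Big]dP. \tag{4}
$$

*Proof:* For $t\in(0,1)$, the EU can realize the likelihood $\ell_t=(1-t)\ell+t\ell'$. At each stage it mixes the two reading densities, with weights proportional to $1-t$ and $t$ times the respective likelihoods so far. After seeing $Z$, let it trade $x'$ with probability $t(\ell'-\ell)_+/\ell_t$, and $x$ otherwise.

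Its expected cost plus bill then changes by $t\int(\ell'-\ell)C\,dP$. Since $\int\ell\log(\ell/\ell_t)\,dP\ge0$, its information changes by at most

$$
t\int(\ell'\log\ell'-\ell\log\ell)\,dP-t\int\Big[\ell'\log\frac{\ell'}{\ell_t}-\ell'+\ell_t\Big]dP .
$$

The total change in extended cost is nonnegative. Divide by $t$, let $t\to0$, and apply Fatou's lemma to the last integrand, which is nonnegative. ∎

**Proposition 1:** Consider an ex post equilibrium of any contract, and fix the types of the other EUs. Let $j,j'$ be two types of EU $n$ with a common domain, on which $j-j'$ is bounded. Their equilibrium plans satisfy

$$
c\Lambda\le\int(\ell'-\ell)\,(j-j')(x^\vee)\,dP. \tag{5}
$$

*Proof:* Add (4) to the same inequality with the types exchanged. The bills and the entropy terms on the right cancel. ∎

## IV. THE DATA AGGREGATOR PROBLEM

At a given type profile, define the efficiency gap and the loss by

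$$
G=\mathbb E\,SC(x)-\min SC,\qquad L=G+c\sum_nI_n .
$$

Bills are transfers and do not enter $L$. Let $L^{\rm hid}$ be the infimum of $\sup_{\mathcal J_a^N}L$ over all contracts and all their ex post equilibria. Let $L^{\rm enf}$ be the same infimum over all contracts and *all* strategy profiles. It describes a DA that can enforce the EUs' behavior.

For $w>0$, define

$$
r(w)=\frac{cd}{w\sqrt N},\qquad
\Phi^{\rm enf}(w)=\frac{cd}{Nw^2},\qquad
\Phi^{\rm hid}(w)=\Phi^{\rm enf}(w)+\min\Big\{r(w),\frac{r(w)^2}{a}\Big\}. \tag{6}
$$

Here $w$ represents the accuracy with which the mean trade is learned. The term $\Phi^{\rm enf}$ is the privacy cost per EU of reaching this accuracy. The additional term in $\Phi^{\rm hid}$ is the misallocation needed to make the EUs release that information voluntarily.

For either $\bullet\in\{{\rm enf},{\rm hid}\}$, let $w_\bullet$ be the unique solution of

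$$
\eta w^q=\Phi^\bullet(w),\qquad\text{and put }\lambda_\bullet=\eta w_\bullet^q .
$$

**Assumption 1:** With $K=10^{14}$, we have $a\le\eta/K$ and $K(1+\log N)/N\le w_\bullet^2\le1/K$.

For fixed $c,d,\eta,q$ and $a\le\eta/K$, this holds for all large $N$. We have not tried to optimize numerical constants.

**Theorem 1:** For either $\bullet\in\{{\rm enf},{\rm hid}\}$, Asm. 1 implies

$$
10^{-7}N\lambda_\bullet\le L^\bullet\le10^3N\lambda_\bullet .
$$

The upper bound on $L^{\rm hid}$ is attained in dominant strategies with one reading per EU. If also $a\le cd$, the lower bound for hidden noise holds for the efficiency gap $G$ alone.

The last statement applies even to a DA that ignores privacy costs and has unlimited funds. The lower bounds hold for arbitrary forecasts, so they cover performatively stable ex post equilibria in particular.

**Corollary 1:** Fix $c,d,\eta$ and $a\le\eta/K$. For all large $N$, the minimax losses are as follows, up to universal constant factors.

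| | Enforced noise | Hidden noise, $a=0$ | Hidden noise, $a>0$ |
|---|---|---|---|
| $q=2$ | $(\eta cd)^{1/2}N^{1/2}$ | $(\eta c^2d^2)^{1/3}N^{2/3}$ | $\big(\eta cd(1+\frac{cd}a)\big)^{1/2}N^{1/2}$ |
| $q=1$ | $(\eta^2cd)^{1/3}N^{2/3}$ | $(\eta cd)^{1/2}N^{3/4}$ | $\big(\eta^2cd(1+\frac{cd}a)\big)^{1/3}N^{2/3}$ |

*Proof:* If $a=0$ and $Nw^2\ge1$, then $r\le\Phi^{\rm hid}\le2r$. If $a>0$, then $r(w_{\rm hid})\le r(w_{\rm enf})\to0$, so eventually $\Phi^{\rm hid}=(1+cd/a)\Phi^{\rm enf}$ at $w_{\rm hid}$. Solve for $w_\bullet$ in each case. ∎

A DA that knows the prior could try to exploit correlation between types, by rewarding readings that predict other readings [3], [4]. Say that a Bayes–Nash equilibrium has *stakes at most $B$* if

$$
\mathbb E\big[b_n^2+(\log\ell_n)^2\,\big|\,j_n\big]\le B^2\quad\text{for every EU and every type.}
$$

**Theorem 2:** Let $q=1$, and fix $c,d,\eta,B$. There exist $k>0$ and, for all large $N$, a prior on $\mathcal J_0^N$ with the following property. Every Bayes–Nash equilibrium with stakes at most $B$, of any contract, satisfies $\mathbb EG\ge kN^{3/4}$.

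Conversely, for some $B$ depending only on $c,d,\eta$, a loss $O(N^{3/4})$ is attained at every type profile, in dominant strategies with stakes at most $B$.

## V. ALGORITHM

### A. The Discount Contract

Prop. 1 suggests that an EU's reading should affect its own trade. We let it affect the EU's own price. Given $w>0$, put

$$
\psi(s)=\eta(\|s\|^2+w^2)^{q/2},\qquad v_n=1+w^2\sqrt{Nn},\qquad V_n=\frac{v_n}d,\qquad\beta_n=\frac c{V_n}.
$$

---

**Algorithm 1** Discount Contract

1: Set $s_0=0$.

2: At each stage $n=1,\dots,N$:

 a: Call an EU uniformly at random among those not yet called, and label it $n$.

 b: Announce the price $p_n=\nabla\psi(s_{n-1})$, the forecast $\mathcal N(0,V_nI)$, and a $1$-Lipschitz fee function $f_n$.

 c: Receive a reading $y_n\in\mathbb R^d$. The EU's bill will be $\langle p_n-\beta_ny_n,x_n\rangle+\beta_nf_n(y_n)$.

 d: Set $\hat x_n=y_n+\nabla f_n(y_n)$ and $s_n=s_{n-1}+(\hat x_n-s_{n-1})/n$.

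---

The choice $f_n=0$ suffices for Thms. 1 and 2. Other fees are used only in Prop. 2, and their gradients exist almost everywhere. The DA does not observe any trade while updating prices.

A buyer prefers a positive reading and a seller prefers a negative one. The privacy cost limits how far each tilts its reading. The next lemma shows that, with $\beta_n=c/V_n$, the tilt gives an unbiased estimate.

**Lemma 2:** In Alg. 1, every type in $\mathcal J_a$ has a dominant strategy, and its reading law is unique. Define the misallocation

$$
\Delta_n=j_n(x_n)+\langle p_n,x_n\rangle-\min_x\{j_n(x)+\langle p_n,x\rangle\}.
$$

Conditionally on the history and on the type of the EU called, this strategy satisfies

$$
\mathbb E\hat x_n=\mathbb Ex_n,\qquad\mathbb E\|y_n\|^2\le9v_n,\qquad\mathbb E\|\hat x_n\|^2\le16v_n, \tag{7}
$$

$$
I_n\le\frac{2d}{v_n},\qquad\mathbb E\Delta_n\le\min\Big\{\frac{6cd}{\sqrt{v_n}},\frac{9c^2d^2}{2av_n}\Big\}. \tag{8}
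$$

*Proof:* Drop the index $n$. The EU cannot affect earlier stages, and later stages do not affect its cost. Define

$$
h_j(y)=\max_x\big\{\langle y,x\rangle-(j(x)+\langle p,x\rangle)/\beta\big\}.
$$

This function is convex and $1$-Lipschitz. For almost every $y$, the optimal trade is unique and equals $x=\nabla h_j(y)$. The resulting cost plus bill is $\beta(f-h_j)(y)$. By the Gibbs variational principle, the unique optimal density with respect to the forecast is

$$
\ell_j(y)=\frac{e^{(h_j(y)-f(y))/V}}{A_j(f)}, \tag{9}
$$

where $A_j(f)$ is the normalizing constant.

Let $k$ be the corresponding Lebesgue density. It is locally Lipschitz with Gaussian tails, and $\nabla\log k=(x-\hat x)/V$ almost everywhere. Hence $\int\nabla k=0$ gives $\mathbb E\hat x=\mathbb Ex$. Likewise, $\int\langle y,\nabla k\rangle=-d$ gives

$$
\mathbb E\|y\|^2=v+\mathbb E\langle y,x-\nabla f\rangle\le v+2(\mathbb E\|y\|^2)^{1/2}.
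$$

Since $v\ge1$, (7) follows.

The logarithmic Sobolev inequality for $\mathcal N(0,VI)$ [24] states that $\mathbb E\log\ell_j\le\frac V2\mathbb E\|\nabla\log\ell_j\|^2$, with expectations taken under $k$. The right side is at most $2/V=2d/v$.

Finally, let $x^0$ be an optimal trade at price $p$. Optimality of $x$ at price $p-\beta y$ gives

$$
\Delta\le\beta\langle y,x-x^0\rangle-\frac a2\|x-x^0\|^2\le\min\Big\{2\beta\|y\|,\frac{\beta^2\|y\|^2}{2a}\Big\}.
$$

Take expectations and use $\beta=cd/v$. ∎

If $f_n=0$ and $j_n(0)=0$, participation is individually rational. The EU can draw from the forecast and abstain from trading, at zero cost.

### B. Performatively Stable Forecasts

**Proposition 2:** For every prior on the types, the fees in Alg. 1 can be chosen so that the dominant strategies are performatively stable. Each EU's reading rule then also minimizes its expected cost when $I_n$ is replaced by the mutual information between its type and its reading, given the history.

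Thus the equilibrium survives when an EU anticipates that the forecast will be retrained on its behavior. The proof, in the Appendix, solves a Schrödinger system [25] at each stage.

## VI. LOSS ANALYSIS

### A. Upper Bounds

**Proposition 3:** Suppose $Nw^2\ge1+\log N$. At every profile in $\mathcal J_a^N$, and for any choice of fees, the dominant strategies of Alg. 1 satisfy

$$
\sum_nI_n\le\frac{4d}{w^2},\qquad L\le500N\big[\eta w^q+\Phi^{\rm hid}(w)\big].
$$

With enforced behavior, the same bounds are attained with $\Phi^{\rm enf}$ in place of $\Phi^{\rm hid}$.

*Proof:* The definition of $v_n$ gives

$$
\sum_n\frac1{v_n}\le\frac2{w^2},\qquad\sum_n\frac1{\sqrt{v_n}}\le\frac{\sqrt{2N}}w,\qquad\sum_n\frac{v_n}n\le3Nw^2,\qquad\sum_nv_n\le2N^2w^2 .
$$

By (8), the information bound holds and

$$
\sum_n\mathbb E\Delta_n\le9N\min\{r(w),r(w)^2/a\}. \tag{10}
$$

*The benchmark.* The function $\psi$ is convex, its gradient is Lipschitz with constant $H=2\eta w^{q-2}$, and $0\le\psi(s)-\eta\|s\|^q\le\eta w^q$. Let $x^*$ minimize $\sum_nj_n^{**}(x_n)+N\psi(\bar x)$. Its value $S^*$ is at most $\min SC+N\eta w^q$.

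Put $s^*=\bar x^*$ and $p^*=\nabla\psi(s^*)$. Each $x_n^*$ minimizes $j_n^{**}+\langle p^*,\cdot\rangle$, so both

$$
U=\sum_n\big[j_n(x_n)-j_n^{**}(x_n^*)+\langle p^*,x_n-x_n^*\rangle\big],\qquad
D(s)=\psi(s)-\psi(s^*)-\langle p^*,s-s^*\rangle
$$

are nonnegative. Moreover,

$$
G\le N\eta w^q+\mathbb E[U+ND(\bar x)]. \tag{11}
$$

*One stage.* Smoothness and convexity imply [26, Thm. 2.1.5]

$$
\psi(s_n)\le\psi(s_{n-1})+\frac1n\langle p_n,\hat x_n-s_{n-1}\rangle+\frac H{2n^2}\|\hat x_n-s_{n-1}\|^2,
$$

$$
\psi(s^*)\ge\psi(s_{n-1})+\langle p_n,s^*-s_{n-1}\rangle+\frac1{2H}\|p_n-p^*\|^2 .
$$

By (7), $\mathbb E\|\hat x_n-s_{n-1}\|^2\le64v_n$ and $\mathbb E\langle p_n,\hat x_n\rangle=\mathbb E\langle p_n,x_n\rangle$. Convexification does not change the minimum of $j_n+\langle p_n,\cdot\rangle$, so

$$
j_n(x_n)+\langle p_n,x_n\rangle\le j_n^{**}(x_n^*)+\langle p_n,x_n^*\rangle+\Delta_n .
$$

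Combining these facts gives

$$
\begin{aligned}
&\mathbb E\big[j_n(x_n)-j_n^{**}(x_n^*)+n\psi(s_n)-(n-1)\psi(s_{n-1})-\psi(s^*)\big]\\
&\qquad\le\mathbb E\Delta_n+\frac{32Hv_n}n+\mathbb E\Big[\langle p_n,x_n^*-s^*\rangle-\frac{\|p_n-p^*\|^2}{2H}\Big].
\end{aligned} \tag{12}
$$

Let $\zeta_n$ be the conditional mean of $x_n^*-s^*$ given the first $n-1$ stages. It is the centered average of a sample of size $N-n+1$ drawn without replacement. Hence $\mathbb E\zeta_n=0$ and $\mathbb E\|\zeta_n\|^2\le1/(N-n+1)$. The last expectation in (12) therefore equals

$$
\mathbb E\Big[\langle p_n-p^*,\zeta_n\rangle-\frac{\|p_n-p^*\|^2}{2H}\Big]\le\frac H{2(N-n+1)} .
$$

*Summation.* Sum (12) and use $\mathbb Es_N=\mathbb E\bar x$ to obtain

$$
\mathbb E[U+ND(s_N)]\le\sum_n\mathbb E\Delta_n+97HNw^2 .
$$

Since $D$ is nonnegative with $H$-Lipschitz gradient, $\|\nabla D\|^2\le2HD$. Consequently $D(\bar x)\le2D(s_N)+H\|\bar x-s_N\|^2$. The vectors $x_n-\hat x_n$ are martingale differences, so

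$$
\mathbb E\|\bar x-s_N\|^2\le\frac{25}{N^2}\sum_nv_n\le50w^2 .
$$

Substitution in (11) gives $G\le489N\eta w^q+2\sum_n\mathbb E\Delta_n$. Together with (10) and the information bound, this proves the first claim.

With enforced behavior, prescribe an optimal trade $x_n$ at price $p_n$ and a reading $\hat x_n=y_n\sim\mathcal N(x_n,V_nI)$. Then (7) and (8) hold with $\Delta_n=0$, and the same argument applies. ∎

Taking $w=w_\bullet$ proves the upper bounds in Thm. 1.

### B. Preliminary Results for the Lower Bounds

The hard instances have quadratic costs, capacity bounds and a private nominal demand, as in [1]. Write $x=\chi/\sqrt d$. For $\mu>0$ and $\theta\in\mathbb R^d$, let

$$
j_\theta(x)=\frac\mu d\Big(\frac12\|\chi\|^2-\langle\theta,\chi\rangle\Big)\quad\text{for }\chi\in[-1,1]^d, \tag{13}
$$

and $j_\theta=+\infty$ elsewhere. Up to a constant this is $\frac\mu2\|x-\theta/\sqrt d\|^2$, and it belongs to $\mathcal J_a$ when $\mu\ge a$.

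The prior is $\theta_n=u+g_n$. The $g_n$ are independent standard Gaussian vectors, and the independent common shock $u$ has density

$$
\varpi(u)=\prod_{i=1}^d\frac1\delta\cos^2\frac{\pi u_i}{2\delta}\quad\text{on }[-\delta,\delta]^d,\qquad\text{so that}\quad\mathbb E\|\nabla\log\varpi(u)\|^2=\frac{d\pi^2}{\delta^2}.
$$

Expectations now include the prior.

Fix a contract and a strategy profile, and define $m_n(u,z)=\mathbb E_g\,\ell_n(j_{u+g},z)$. For each $u$, this has $\nu$-integral one. For almost every $z$, it is thus finite at all rational $u$. Being a Gaussian convolution, it is then finite and smooth everywhere, and it is either positive or identically zero.

By (2), the pair $(u,Z)$ has density $\varpi\prod_nm_n$ with respect to $du\otimes\nu$. Given $(u,Z)$, the $g_n$ are independent, with means

$$
\gamma_n=\mathbb E[g_n\mid u,Z]=\nabla_u\log m_n(u,Z).
$$

Let $\chi_n^\circ$ be the projection of $g_n$ on $[-1,1]^d$. We track three quantities:

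$$
e^2=\frac1{Nd}\sum_n\mathbb E\|\chi_n-\chi_n^\circ\|^2,\qquad
\rho=\frac1{Nd}\sum_n\mathbb E\|\gamma_n\|^2,\qquad
W=\mathbb E\|\bar x\| .
$$

They measure misallocation, disclosure and imbalance. The following lemmas are proved in the Appendix.

**Lemma 3:** Every strategy profile satisfies

$$
\frac{\mathbb EG}N\ge\frac\mu2e^2+\eta W^q-\mu\delta W-\eta N^{-q/2},\qquad\frac1N\sum_n\mathbb EI_n\ge\frac{d\rho}2 .
$$

**Lemma 4:** Every strategy profile with $e+\sqrt\rho\le1/6$ satisfies

$$
W\ge\frac1{128\sqrt{N\rho+\pi^2/\delta^2}} .
$$

**Lemma 5:** Every ex post equilibrium on a class containing the types (13) satisfies

$$
\rho\le2\Big(\frac{\mu e}{cd}\Big)^2 .
$$

Lemma 4 says that a nearly efficient market must disclose information in order to balance. Lemma 5 says that, in equilibrium, disclosure requires misallocation.

### C. Proof of the Lower Bounds in Theorem 1

Write $w=w_\bullet$, $\lambda=\lambda_\bullet$, $r=r(w)$ and $\epsilon_0=10^{-7}$. Choose

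$$
\mu=\max\{a,\lambda\},\qquad\delta=10^3w,
$$

and put $\omega=W/w$. Asm. 1 gives $\mu w^2\le\lambda/K$, and hence $\mu\delta W\le\epsilon_0\lambda\omega$. It also gives $\eta N^{-q/2}=\lambda(Nw^2)^{-q/2}\le\epsilon_0\lambda$.

Suppose that $\mathbb EL\le\epsilon_0N\lambda$. By Lemma 3,

$$
\frac\mu2e^2+\frac{cd}2\rho+\lambda(\omega^q-\epsilon_0\omega)\le2\epsilon_0\lambda .
$$

This forces

$$
\omega<1,\qquad\mu e^2\le6\epsilon_0\lambda,\qquad cd\rho\le6\epsilon_0\lambda. \tag{14}
$$

We claim that $Nw^2\rho\le48\epsilon_0$. There are two cases.

- If $\lambda\le2\Phi^{\rm enf}(w)$, the claim follows from the last inequality in (14). This case always applies to enforced noise.
- Otherwise noise is hidden and $\lambda\le2\min\{r,r^2/a\}$, so that $\mu\lambda\le4r^2$. Lemma 5 and (14) give

$$
\rho\le\frac{12\epsilon_0\mu\lambda}{(cd)^2}\le\frac{48\epsilon_0r^2}{(cd)^2}=\frac{48\epsilon_0}{Nw^2}.
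$$

In particular $e^2\le6\epsilon_0$ and $\rho\le48\epsilon_0$, so Lemma 4 applies. It yields

$$
\omega\ge\frac1{128\sqrt{48\epsilon_0+10^{-6}\pi^2}}>1,
$$

which contradicts (14). Hence $\mathbb EL>\epsilon_0N\lambda$, and the worst-case loss is at least as large.

If noise is hidden and $a\le cd$, then $\Phi^{\rm enf}(w)\le\min\{r,r^2/a\}$. The inequality $\lambda\le2\min\{r,r^2/a\}$ of the second case therefore holds. That case uses only the first two inequalities of (14), which already follow from $\mathbb EG\le\epsilon_0N\lambda$. This proves the last statement of the theorem. ∎

### D. Proof of Theorem 2

Use the prior of Sec. VI-B with $\mu=\delta=N^{-1/4}$. The following replacement for Lemma 5 is proved in the Appendix.

**Lemma 6:** If $\mu=\delta\le1$, every Bayes–Nash equilibrium with stakes at most $B$ satisfies $\rho\le K'\delta^2$, where $K'$ depends only on $c,d,B$.

For large $N$, we therefore have $\sqrt\rho\le1/12$ and $N\rho+\pi^2/\delta^2\le(K'+\pi^2)\sqrt N$. By Lemma 4, either $e>1/12$ or $W\ge N^{-1/4}/(128\sqrt{K'+\pi^2})$. In both cases, for large $N$, Lemma 3 gives

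$$
\frac{\mathbb EG}N\ge\frac12N^{-1/4}e^2+(\eta-N^{-1/2})W-\eta N^{-1/2}\ge kN^{-1/4}.
$$

For the converse, use Alg. 1 with $a=0$, $f_n=0$ and $w=w_{\rm hid}$. Its loss is $O(N^{3/4})$ by Prop. 3. Since $q=1$, we have $\|p_n\|\le\eta$, so (7) gives $\mathbb Eb_n^2\le(\eta+3cd)^2$.

By (8) and (9), $\log\ell_n$ has conditional mean in $[0,2d]$ and is $(d/v_n)$-Lipschitz in $y_n$. By (7), its conditional variance is at most $9d^2$. The stakes are thus bounded, with $B^2=(\eta+3cd)^2+13d^2$. ∎

## VII. CONCLUSION

We determined, up to universal constants and under Asm. 1, what the best contract can achieve in a market whose participants choose their own noise. Hidden noise adds a cost to the usual trade-off between privacy and accuracy: in an ex post equilibrium, informative readings must be induced by distorting trades. The distortion costs only a constant factor when the curvature of the costs is at least of order $cd$. For nearly linear bids, it slows the market's convergence to efficiency by a power of $N$. A single discount contract is order-optimal in both regimes.

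The analysis does not cover privately known prices of privacy, or penalties so steep that $w^2$ falls below order $(\log N)/N$. The optimal Bayes–Nash rate for $q>1$ also remains open.

## APPENDIX

### A. Proofs

*Proof of Proposition 2:* Proceed stage by stage. Let $\mathbb E_j$ denote expectation over the posterior type of the EU called. Normalize $h_j(0)=0$, which changes its cost by a type-dependent constant.

The set $\mathcal F$ of $1$-Lipschitz functions vanishing at zero is convex, and it is compact for locally uniform convergence. For $f\in\mathcal F$, define

$$
(\mathcal Tf)(y)=V\log\mathbb E_j\big[e^{h_j(y)/V}/A_j(f)\big].
$$

Since $|h_j(y)-f(y)|\le2\|y\|$, the constants $A_j(f)$ are uniformly bounded above and away from zero. The function $\mathcal Tf$ is $1$-Lipschitz. By dominated convergence, $f\mapsto\mathcal Tf-(\mathcal Tf)(0)$ is a continuous map of $\mathcal F$ into itself.

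The Schauder–Tychonoff theorem gives a fixed point. By Filippov's selection theorem [27, Ch. 18], it can be chosen measurably in the history. At a fixed point, $\mathbb E_j\ell_j(y)$ is constant in $y$. It integrates to one against the forecast, so it equals one. This is performative stability.

Now consider another reading rule, with marginal law $\nu'$. Its mutual information is its mean KL divergence from $\nu'$. By the Gibbs principle and Jensen's inequality, its expected extended cost is at least

$$
-c\,\mathbb E_j\log\int e^{(h_j-f)/V}d\nu'
=-c\,\mathbb E_j\log A_j(f)-c\,\mathbb E_j\log\int\ell_j\,d\nu'
\ge-c\,\mathbb E_j\log A_j(f).
$$

The last expression is the cost of (9). ∎

*Proof of Lemma 3:* Compare the trades with the feasible profile $x_n^\circ=\chi_n^\circ/\sqrt d$. Since $\chi_n^\circ$ minimizes $\frac12\|\chi\|^2-\langle g_n,\chi\rangle$ on the cube,

$$
j_{\theta_n}(x_n)-j_{\theta_n}(x_n^\circ)\ge\frac\mu{2d}\|\chi_n-\chi_n^\circ\|^2-\frac\mu d\langle u,\chi_n-\chi_n^\circ\rangle .
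$$

The $x_n^\circ$ are centered, independent of each other and of $u$, and have norm at most one. Hence $\mathbb E\langle u,\chi_n^\circ\rangle=0$ and $\mathbb E\|\bar x^\circ\|^q\le N^{-q/2}$. Also, $\frac1d\mathbb E\langle u,\bar\chi\rangle\le\delta W$ and $\mathbb E\|\bar x\|^q\ge W^q$. The first bound follows.

For the second, write

$$
\mathbb EI_n=\mathbb E\log(\ell_n/m_n)+\mathbb E\log m_n .
$$

The first term is the mean KL divergence of the posterior of $g_n$ from $\mathcal N(0,I)$, which is at least $\frac12\mathbb E\|\gamma_n\|^2$. The second is the mean KL divergence of $(\prod_km_k)\nu$ from the probability law $(\prod_{k\ne n}m_k)\nu$, so it is nonnegative. ∎

*Proof of Lemma 4:* Let $M(u,z)=\mathbb E[\bar\chi\mid u,Z=z]$. The trading rules do not use $u$ directly. Differentiating the posterior densities therefore gives the Jacobian

$$
\nabla_uM=\frac1N\sum_n\mathbb E\big[\chi_n(g_n-\gamma_n)^\top\,\big|\,u,Z\big].
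$$

Gaussian integration by parts gives $\mathbb E[\chi_{n,i}^\circ g_{n,i}]=\Pr(|g_{n,i}|<1)>0.68$. By Cauchy–Schwarz,

$$
\mathbb E\operatorname{div}M\ge d(0.68-e-\sqrt\rho)\ge d/2. \tag{15}
$$

Both $|\operatorname{div}M|$ and the operator norm of $\nabla_uM$ are at most

$$
\Gamma=\frac{\sqrt d}N\sum_n\mathbb E\big[\|g_n-\gamma_n\|\,\big|\,u,Z\big],\qquad\text{and}\quad\mathbb E\Gamma^2\le d^2 .
$$

Fix $\kappa>32\sqrt d\,W$, and put $s=\|M\|/\kappa$ and $T=M/\sqrt{1+s^2}$. Then $\|T\|\le\kappa$ and $\mathbb Es\le1/32$. Differentiation gives

$$
\operatorname{div}T=\frac{\operatorname{div}M}{\sqrt{1+s^2}}-\frac{\langle M,(\nabla_uM)M\rangle}{\kappa^2(1+s^2)^{3/2}},
\qquad\text{so}\qquad
|\operatorname{div}T-\operatorname{div}M|\le\frac{2\Gamma s^2}{1+s^2}.
$$

Since $(s^2/(1+s^2))^2\le s/2$, the expectation of the last bound is at most $2d\sqrt{\mathbb Es/2}\le d/4$. With (15), we obtain $\mathbb E\operatorname{div}T\ge d/4$.

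For fixed $z$, the density $\varpi\prod_nm_n$ is continuously differentiable in $u$ and vanishes on the boundary of $[-\delta,\delta]^d$. Integration by parts gives

$$
\mathbb E\operatorname{div}T=-\mathbb E\Big\langle T,\nabla\log\varpi+\sum_n\gamma_n\Big\rangle .
$$

The summands in the second argument are orthogonal in $L^2$. Indeed, $\mathbb E[\gamma_n\mid u]=0$, and conditional independence gives $\mathbb E\langle\gamma_n,\gamma_k\rangle=\mathbb E\langle g_n,g_k\rangle=0$ for $n\ne k$. Therefore

$$
d/4\le\kappa\sqrt{d(N\rho+\pi^2/\delta^2)} .
$$

Let $\kappa$ decrease to $32\sqrt d\,W$. ∎

*Proof of Lemma 5:* Fix $n$ and a coordinate $i$. For $\epsilon>0$, let $\Lambda_\epsilon$ be the divergence of Sec. III-C between the plans of the types $\theta=\theta_n$ and $\theta'=\theta+\epsilon\mathbf 1_i$.

We first bound its prior average from below. Put $m=m_n(u,z)$ and $m'=m_n(u+\epsilon\mathbf 1_i,z)$. Joint convexity of $(s,t)\mapsto(s-t)\log(s/t)$ gives

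$$
\mathbb E\Lambda_\epsilon\ge\mathbb E_u\int(m'-m)\log\frac{m'}m\prod_{k\ne n}m_k(u,z)\,\nu(dz).
$$

By Fatou's lemma, every strategy profile therefore satisfies

$$
\mathbb E\gamma_{n,i}^2\le\liminf_{\epsilon\to0}\epsilon^{-2}\,\mathbb E\Lambda_\epsilon. \tag{16}
$$

For the upper bound, note that $j_\theta-j_{\theta'}=\mu\epsilon\chi_i/d$. Since $\int(\ell'-\ell)\,dP=0$, we may subtract any constant $t$ from $\chi_i$ in (5). Applying (3) gives

$$
\Lambda_\epsilon\le\Big(\frac{\mu\epsilon}{cd}\Big)^2\Big[\mathbb E_\theta(\chi_{n,i}-t)^2+\mathbb E_{\theta'}(\chi_{n,i}-t)^2\Big],
$$

where the subscript indicates the type of EU $n$ and the other types are fixed.

Choose $t=\chi_{n,i}^\circ$, which is constant given $(u,\theta)$, and average over the prior. The first term in brackets averages to $\mathbb E(\chi_{n,i}-\chi_{n,i}^\circ)^2$. The average of the second tends to the same value, because the integrand is bounded, projection is Lipschitz, and the law of $g_n+\epsilon\mathbf 1_i$ tends to that of $g_n$ in total variation. Combine this with (16) and average over $n$ and $i$. ∎

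*Proof of Lemma 6:* Keep $\theta,\theta'$ as in the preceding proof. Now let $P$ draw $u$ and the other types from the posterior of type $\theta$. The prior average of $\Lambda_\epsilon$ is unchanged, so (16) still holds.

The corresponding measure for type $\theta'$ is $RP$, where

$$
R=\frac{e^{\epsilon u_i}}{\mathbb E[e^{\epsilon u_i}\mid\theta]}\in[e^{-2\delta\epsilon},e^{2\delta\epsilon}].
$$

For small $\epsilon$, we have $R\ge1/2$ and $|1-R|\le3\delta\epsilon$.

Apply (4) to $\theta$ under $P$, and to $\theta'$ under $RP$ with the plans exchanged. Let $C,C'$ be their costs plus bills at $x^\vee$. The integrands on the left of (4) are nonnegative, so adding gives

$$
\frac c2\Lambda_\epsilon\le\int(\ell'-\ell)(C-C')\,dP+\int(1-R)\big[(\ell'-\ell)C'+c(\ell'\log\ell'-\ell\log\ell)\big]dP .
$$

Write $b^\vee$ for the bill at $x^\vee$. Since $\mu=\delta\le1$, we have $|C-C'|\le\delta\epsilon$ and $|C'|\le|b^\vee|+2+\|\theta\|$. Also,

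$$
|\ell'\log\ell'-\ell\log\ell|\le|\ell'-\ell|\,(1+|\log\ell^\vee|),
$$

because $(t\log t-s\log s)/(t-s)$ lies in $[\log t,1+\log t]$ for $0\le s<t$. It follows that

$$
\frac c2\Lambda_\epsilon\le\delta\epsilon\int|\ell'-\ell|\,Y\,dP,\qquad
Y=7+3\|\theta\|+3|b^\vee|+3c(1+|\log\ell^\vee|).
$$

The bound on stakes for both types, together with $R\ge1/2$, gives

$$
\int\ell^\vee\big[(b^\vee)^2+(\log\ell^\vee)^2\big]dP\le3B^2 .
$$

Thus $\Lambda_\epsilon$ is finite, and (3) yields $\Lambda_\epsilon\le K''\delta^2\epsilon^2(1+\|\theta\|^2)$, where $K''$ depends only on $c$ and $B$. Since $\mathbb E\|\theta\|^2\le2d$, (16) completes the proof. ∎
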